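# Approximately convex sets and the geometry of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Penot characterized the intrinsic approximate convexity of a closed subset of an Asplund space by means of the Clarke subdifferential of its distance function. We extend these characterizations to every Banach space. We then determine how far the distance function can be from approximately convex at a point where the set is intrinsically approximately convex. The exact bound is a geometric constant of the norm, which vanishes for uniformly smooth spaces and for normed planes. Some equivalent norm makes the two pointwise notions coincide for closed sets if and only if the space is superreflexive. Every other Banach space contains a compact subsmooth set whose distance function fails to be approximately convex at the origin for all equivalent norms.

*Mathematics Subject Classification.* 49J52, 46B20, 46B03.

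*Key words and phrases.* Approximately convex set, distance function, subdifferential, subsmooth set, superreflexive space, uniform smoothness.

## 1. Introduction

Approximate convexity of functions, in the sense of Ngai, Luc and Théra [14], is a common weakening of convexity and strict differentiability. Ngai and Penot [15] transferred it to sets in two ways, both based on the distance function $d_E$. We recall their notions and attach a number to the first one.

**Definition 1.1.** Let $E$ be a subset of a Banach space $X$ and let $\bar x\in E$. Consider the inequality
$$d_E((1-t)w_0+tw_1)\le (1-t)d_E(w_0)+td_E(w_1)+\varepsilon t(1-t)\|w_1-w_0\|\quad\forall t\in[0,1].\tag{1.1}$$
The *defect* $\gamma(E,\bar x)$ is the infimum of the numbers $\varepsilon>0$ for which (1.1) holds for all $w_0,w_1$ in some neighborhood of $\bar x$. The set $E$ is *approximately convex* at $\bar x$ if $\gamma(E,\bar x)=0$. It is *intrinsically approximately convex* at $\bar x$ if, for each $\varepsilon>0$, (1.1) holds for all $w_0,w_1\in E$ in some neighborhood of $\bar x$.

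Since $d_E$ is $1$-Lipschitz, one always has $\gamma(E,\bar x)\le2$.

Theorem 4.5 of [15] relates the intrinsic notion to several conditions on subgradients of $d_E$, and Corollaries 4.7–4.9 there turn its implications into equivalences in Asplund spaces. Three questions are left open in that paper:

- Is the Asplund assumption needed for the Clarke subdifferential?
- How are the two notions related? By [15, Cor. 5.5], an intrinsically approximately convex set with the cone property is approximately convex for a suitable norm.
- Does approximate convexity depend on the norm?

The subgradient conditions are close to the subsmoothness of Aussel, Daniilidis and Thibault [1] and to the super-regularity of Lewis, Luke and Malick [10]. These properties and their metric variants are compared in [5], [16] and in Thibault's survey [19]. A version in terms of smooth paths is studied in [11]. In uniformly convex spaces, Balashov and Repovš [2] obtain unique projections when the nonconvexity of the set is dominated by the modulus of convexity of a ball, a rate condition which Definition 1.1 does not impose. As far as we know, the three questions have remained open.

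We answer all three. Section 3 removes the Asplund assumption and shows that a condition on the lower Dini derivative already suffices. Our main result, Theorem 4.5, is the formula
$$\max\{\gamma(E,\bar x): E\subset X\text{ closed and intrinsically approximately convex at }\bar x\}=\kappa(X),$$
where $\kappa(X)$ is an explicit constant of the norm. It identifies the spaces in which the two notions coincide. They include the uniformly smooth spaces and all normed planes, but no finite dimensional polyhedral space of dimension at least three. Section 5 shows that the cone property can be dropped from [15, Cor. 5.5] exactly when $X$ is superreflexive, and that approximate convexity is independent of the equivalent norm exactly when $\dim X\le2$.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $\overline B_X$, unit sphere $S_X$ and dual $X^*$. Open balls are written $B(x,\rho)$, and $u^\perp:=\{f\in X^*:f(u)=0\}$. For a Lipschitz function $\varphi$ on $X$, the lower Dini derivative and the Clarke derivative are
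$$\varphi'(x,v):=\liminf_{t\to0_+}\frac{\varphi(x+tv)-\varphi(x)}t,\qquad \varphi^\uparrow(x,v):=\limsup_{(t,y)\to(0_+,x)}\frac{\varphi(y+tv)-\varphi(y)}t .$$
The function $\varphi^\uparrow(x,\cdot)$ is the support function of the Clarke subdifferential $\partial^\uparrow\varphi(x)$. For $x\in E$, the Clarke normal cone $N^\uparrow(E,x)$ is the polar of the cone $\{v:d_E^\uparrow(x,v)=0\}$; see [4].

A closed set $E$ is *subsmooth* at $\bar x\in E$ [1] if, for each $\varepsilon>0$, one has $\langle x^*,y-x\rangle\le\varepsilon\|y-x\|$ for all $x,y\in E$ near $\bar x$ and all $x^*\in N^\uparrow(E,x)\cap\overline B_{X^*}$.

By a *subdifferential* we mean a rule $\partial^?$ which assigns to each Lipschitz function $\varphi$ and each point $x$ a subset $\partial^?\varphi(x)$ of $\partial^\uparrow\varphi(x)$, containing $0$ when $x$ minimizes $\varphi$. We shall use the following condition.

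(T) If $E$ is closed, $x\in E$, $v\in X$ and $\sigma>0$, there exist $z\in E\cap B(x,\sigma)$ and $z^*\in\partial^?d_E(z)$ such that $d_E'(x,v)\le\langle z^*,v\rangle+\sigma$.

In every Banach space, (T) holds with $z=x$ for the subdifferentials of Clarke, of Michel and Penot [12] and of Ioffe [8], since their support functions majorize the lower Dini derivative.

In Asplund spaces it holds for the Fréchet subdifferential, hence for any larger one. Indeed, $\partial^\uparrow d_E(x)$ is then the weak\* closed convex hull of the limiting subgradients [13], and each of these is a weak\* limit of Fréchet subgradients of $d_E$ at points of $E$ tending to $x$ [15, Cor. 2.3].

Since $t(1-t)\le\min(t,1-t)\le2t(1-t)$, the set $E$ is intrinsically approximately convex at $\bar x$ if and only if for each $\varepsilon>0$ there is $\rho>0$ such that
$$d_E(x+t(y-x))\le\varepsilon t\|y-x\|\qquad\forall x,y\in E\cap B(\bar x,\rho),\ t\in[0,1].\tag{2.1}$$

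The next lemma derives such an inequality from its infinitesimal form, with the same constant. Its method is classical in the theory of flow invariance; see [3], [6].

**Lemma 2.1.** *Let $E\subset X$ be closed, let $x,y\in E$, $L:=\|y-x\|$ and $\varepsilon\in(0,1)$. Suppose that $d_E'(p,y-p)\le\varepsilon\|y-p\|$ for every $p\in E$ with $\|y-p\|\le L$. Then $d_E(x+t(y-x))\le\varepsilon tL$ for all $t\in[0,1]$.*

*Proof.* Set $x_t:=x+t(y-x)$. Fix $\tau\in(0,1)$, $\lambda\in(\varepsilon,1)$ and $\eta>0$ with $\eta(2L+1)<1-\tau$. The set
$$M:=\{(p,t)\in E\times[0,\tau]:\|p-x_t\|\le\lambda tL\}$$
is closed and contains $(x,0)$. Ekeland's principle [6], applied to $(p,t)\mapsto-t$, gives $(p,t)\in M$ such that
$$t'-t\le\eta(\|p'-p\|+|t'-t|)\qquad\forall(p',t')\in M.\tag{2.2}$$

Suppose $t<\tau$ and put $r:=\|p-x_t\|$. Then $\|y-p\|\le(1-t)L+r\le L$. Hence there are arbitrarily small $s\in(0,1)$ and points $p'\in E$ with
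$$\|p'-p-s(y-p)\|\le\lambda s\|y-p\|$$
(take $p'=p$ if $p=y$). Choose $s$ so that $t':=t+s(1-t)\le\tau$. Since $x_{t'}=x_t+s(y-x_t)$,
$$\|p'-x_{t'}\|\le(1-s)r+\lambda s((1-t)L+r)\le r+\lambda(t'-t)L\le\lambda t'L.$$
Thus $(p',t')\in M$. As $\|p'-p\|\le2sL$, relation (2.2) yields $s(1-\tau)\le\eta s(2L+1)$, a contradiction.

Therefore $t=\tau$ and $d_E(x_\tau)\le\lambda\tau L$. It remains to let $\lambda\to\varepsilon$. □

## 3. Intrinsic approximate convexity

We keep the labels of [15, Thm 4.5]. We omit its assertion (c'), which restates (c), and we add assertion (b'). In (e) we correct a misprinted sign, in agreement with the proofs of [15].

**Theorem 3.1.** *Let $E$ be a closed subset of a Banach space $X$, let $\bar x\in E$ and let $\partial^?$ be a subdifferential. Among the assertions below one has (a)⇔(b)⇔(b')⇒(e)⇒(c)⇔(d). If $\partial^?$ satisfies (T), in particular if $\partial^?=\partial^\uparrow$, they are all equivalent.*

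(a) *$E$ is intrinsically approximately convex at $\bar x$.*

(b) *For each $\varepsilon>0$ there is $\delta>0$ such that $d_E^\uparrow(x,y-x)\le\varepsilon\|y-x\|$ for all $x,y\in E\cap B(\bar x,\delta)$.*

(b') *For each $\varepsilon>0$ there is $\delta>0$ such that $d_E'(x,y-x)\le\varepsilon\|y-x\|$ for all $x,y\in E\cap B(\bar x,\delta)$.*

(c) *For each $\varepsilon>0$ there is $\delta>0$ such that $\langle x^*,y-x\rangle\le\varepsilon\|y-x\|$ for all $x,y\in E\cap B(\bar x,\delta)$ and $x^*\in\partial^?d_E(x)$.*

(d) *For each $\varepsilon>0$ there is $\delta>0$ such that $\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$ for all $x,y\in E\cap B(\bar x,\delta)$, $x^*\in\partial^?d_E(x)$ and $y^*\in\partial^?d_E(y)$.*

(e) *For each $\varepsilon>0$ there is $\delta>0$ such that $d_E(w)+\langle w^*,x-w\rangle\le\varepsilon\|x-w\|$ for all $w\in B(\bar x,\delta)$, $x\in E\cap B(\bar x,\delta)$ and $w^*\in\partial^?d_E(w)$.*

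*Proof.* (a)⇒(b) and (a)⇒(e). Let $\varepsilon,\rho$ satisfy (2.1), and let $w\in B(\bar x,\rho/2)$ and $x\in E\cap B(\bar x,\rho/2)$. For $w'$ near $w$ and small $t>0$, pick $p\in E$ with $\|w'-p\|\le d_E(w')+t^2$. Then $p\in B(\bar x,\rho)$ and $\|x-p\|\le2\|x-w'\|+t^2$. Comparing with the point $p+t(x-p)$, we get
$$d_E(w'+t(x-w))\le t\|w'-w\|+(1-t)\|w'-p\|+\varepsilon t\|x-p\|.$$
Subtracting $d_E(w')$, dividing by $t$ and taking the upper limit gives
$$d_E(w)+d_E^\uparrow(w,x-w)\le2\varepsilon\|x-w\|.$$
Both (b) and (e) follow.

(b)⇒(b') is clear. For (b')⇒(a), take $\varepsilon\in(0,1)$ and $\delta$ as in (b'). Lemma 2.1 then gives (2.1) with $\rho=\delta/3$.

The implications (e)⇒(c)⇔(d) are as in [15]. For (e)⇒(c), take $w\in E$. For (c)⇒(d), add two instances of (c). For (d)⇒(c), take $y^*=0$.

(c)⇒(b') under (T). Let $\varepsilon,\delta$ be as in (c) and let $x,y\in E\cap B(\bar x,\delta)$. For small $\sigma>0$, take $z,z^*$ as in (T) with $v=y-x$. Since $\|z^*\|\le1$,
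$$d_E'(x,y-x)\le\langle z^*,y-z\rangle+2\sigma\le\varepsilon\|y-z\|+2\sigma.$$
Now let $\sigma\to0$. □

Some condition such as (T) is needed: if one replaces $\partial^\uparrow\varphi(x)$ by $\{0\}$ at the minimizers of $\varphi$, then (c) holds for every set.

The next consequence will show that the sets constructed later are subsmooth. Related results in Asplund spaces can be found in [1].

**Corollary 3.2.** *Let $E\subset X$ be closed and let $U\subset X$ be open. Then $E$ is subsmooth at each point of $E\cap U$ if and only if it is intrinsically approximately convex at each point of $E\cap U$.*

*Proof.* One always has $\partial^\uparrow d_E(x)\subset N^\uparrow(E,x)\cap\overline B_{X^*}$. By Theorem 3.1, it suffices to prove the reverse inclusion at any point $x$ where $E$ is intrinsically approximately convex.

Put $q:=d_E^\uparrow(x,\cdot)\ge0$, and let $v\in X$ and $\sigma>0$. For small $t>0$ there is $y\in E$ such that $v':=(y-x)/t$ satisfies $\|v'-v\|\le q(v)+\sigma$. By (b) at $x$, we also have $q(v')\le\sigma$ if $t$ is small enough.

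Repeating this step with $\sigma/2,\sigma/4,\dots$ produces a Cauchy sequence. Its limit $\bar v$ satisfies $q(\bar v)=0$ and $\|\bar v-v\|\le q(v)+4\sigma$. Thus every $x^*\in N^\uparrow(E,x)\cap\overline B_{X^*}$ satisfies $\langle x^*,v\rangle\le q(v)+4\sigma$. As $v$ and $\sigma$ are arbitrary, $x^*\in\partial^\uparrow d_E(x)$. □

## 4. Approximately convex sets and smoothness

Uniform smoothness says that two functionals which almost norm the same vector are close to each other. The relevant condition here involves two vectors, with an error proportional to their distance.

**Definition 4.1.** For $\eta>0$, let $\kappa_X(\eta)$ be the supremum of $\|f-g\|$ over the pairs $f,g\in\overline B_{X^*}$ for which there exist *distinct* $a,b\in\overline B_X$ with
$$\min\{f(a),f(b),g(a),g(b)\}\ge1-\eta\|a-b\|,\tag{4.1}$$
with the convention $\sup\emptyset=0$. The function $\kappa_X$ is nondecreasing, and we set
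$$\kappa(X):=\lim_{\eta\to0_+}\kappa_X(\eta)\in[0,2].$$

The condition $\kappa(X)=0$ is obtained from uniform convexity of $X^*$ by replacing balls around midpoints with discs of codimension one.

**Proposition 4.2.** *One has $\kappa(X)=0$ if and only if for each $\varepsilon>0$ there is $\eta>0$ with the following property: whenever $f,g\in\overline B_{X^*}$ and $\|f-g\|\ge\varepsilon$, there is $u\in S_X$ such that*
$$\tfrac12(f+g)+\eta\,(\overline B_{X^*}\cap u^\perp)\subset\overline B_{X^*}.\tag{4.2}$$

*Proof.* Put $m:=(f+g)/2$ and $q(x):=\|x\|-m(x)$. By the Hahn–Banach theorem, (4.2) means that $q\ge\eta\, d_{\mathbb Ru}$ on $X$.

Suppose $\kappa_X(\theta)<\varepsilon\le\|f-g\|$. For $a\in S_X$, the nonnegative numbers $1-f(a)$ and $1-g(a)$ have sum $2q(a)$. Hence
$$\theta\|a-b\|\le2\max(q(a),q(b))\qquad\forall a,b\in S_X.$$
If $\inf_{S_X}q=0$, it follows that minimizing sequences converge. So in all cases there is $u\in S_X$ with $q(u)\le2\inf_{S_X}q$. Then $4q(a)\ge\theta\|a-u\|$ on $S_X$, and (4.2) holds with $\eta=\theta/4$ by homogeneity.

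Conversely, let $\eta\in(0,1]$ correspond to $\varepsilon$. We show that $\kappa_X(\eta/10)\le\varepsilon$. Otherwise there are $f,g,a,b$ satisfying (4.1) with $\eta/10$ in place of $\eta$, such that $\|f-g\|\ge\varepsilon$ and $D:=\|a-b\|\in(0,2]$. Take $u$ as in (4.2). Since $q(a),q(b)\le\eta D/10$, we can write
$$a=\alpha u+a',\qquad b=\beta u+b',\qquad \|a'\|,\|b'\|\le D/10.$$
Moreover $m(a),m(b)\in[1-D/10,1]$. Thus $|\alpha|\le6/5$ and $|\alpha m(u)|\ge3/5$, so that $|m(u)|\ge1/2$. Also $|\alpha-\beta|\,|m(u)|\le3D/10$. Therefore $D\le|\alpha-\beta|+D/5\le4D/5$, which is impossible. □

**Example 4.3.** (i) If $X$ is uniformly smooth, then $X^*$ is uniformly convex, so $\kappa(X)=0$.

(ii) If $\dim X\le2$, then $\kappa(X)=0$. In dimension two, take $u\in\ker(f-g)$ and $\eta=\varepsilon/2$. In dimension one, $u^\perp=\{0\}$.

(iii) Let $(H,|\cdot|)$ be a Hilbert space of dimension at least two and let $|u|=1$. Renorm $H$ so that the dual ball is $\{f:|f|\le1,\ |f(u)|\le1/2\}$. The new norm is not Gâteaux differentiable at $u$. Nevertheless $\kappa=0$, since uniform convexity of $|\cdot|$ gives (4.2) with the fixed hyperplane $u^\perp$.

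(iv) One has $\kappa(\ell_\infty^3)=2$. Take $a=(1,1,0)$, $b=(1,1,1)$ and the first two coordinate functionals.

In finite dimensions the condition can be read on the faces $J(u):=\{f\in\overline B_{X^*}:f(u)=1\}$, $u\in S_X$.

**Corollary 4.4.** *Let $\dim X<\infty$. Then $\kappa(X)=0$ if and only if, for each $u\in S_X$, the midpoint of any two distinct points of $J(u)$ is interior to $J(u)$ relative to the hyperplane $\{f:f(u)=1\}$. In particular, $\kappa(X)>0$ if the norm is polyhedral and $\dim X\ge3$.*

*Proof.* A disc as in (4.2) which is centered at a point of $J(u)$ must lie in the supporting hyperplane $\{f:f(u)=1\}$. This proves necessity.

For sufficiency, note that the midpoints of pairs $f,g\in\overline B_{X^*}$ with $\|f-g\|\ge\varepsilon$ form a compact set. It is enough to find, for each such midpoint $m$, one radius $\eta$ which serves for all centers $m'\in\overline B_{X^*}$ near $m$. This is clear if $\|m\|<1$. Otherwise $f,g\in J(u)$ for some $u\in S_X$, and $J(u)$ contains $m+3\eta(\overline B_{X^*}\cap u^\perp)$ for some $\eta>0$. For $m'$ near $m$ we have $\lambda:=m'(u)\in[1/2,1]$ and $\|m'/\lambda-m\|\le\eta$. Hence
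$$m'+\eta(\overline B_{X^*}\cap u^\perp)\subset\lambda J(u)\subset\overline B_{X^*}.$$

Finally, an edge of a polyhedral dual ball is a face $J(u)$ of dimension one. □

We now state the main result.

**Theorem 4.5.** *Let $X$ be a Banach space.*

(a) *If a closed set $E\subset X$ is intrinsically approximately convex at $\bar x$, then $\gamma(E,\bar x)\le\kappa(X)$.*

(b) *There is a compact set $E\subset X$ containing $0$, intrinsically approximately convex and subsmooth at each of its points, such that $\gamma(E,0)=\kappa(X)$.*

For (a) we test the distance along the chord joining two almost nearest points. This device is used in [2, Thm 1.1] for uniformly convex spaces; here we combine it with a minimax argument.

*Proof of assertion (a).* Let $\varepsilon\in(0,1)$ and $\rho$ satisfy (2.1). It suffices to show that
$$\gamma(E,\bar x)\le\max\{2\sqrt\varepsilon,\ \kappa_X(4\sqrt\varepsilon)\}.\tag{4.3}$$
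Let $w_0,w_1\in B(\bar x,\rho/3)$ be distinct and let $t\in[0,1]$. Put
$$h:=w_1-w_0,\quad L:=\|h\|,\quad w:=w_0+th,\quad d:=d_E(w),\quad d_i:=d_E(w_i).$$
For $0<\sigma<\min(L,\rho/3)$, choose $p_i\in E$ with $\|w_i-p_i\|\le d_i+\sigma$. Then $p_i\in B(\bar x,\rho)$. Set $a:=w-p_0$, $b:=w-p_1$ and $D:=\|a-b\|=\|p_1-p_0\|$. By (2.1),
$$d\le\|(1-s)a+sb\|+\varepsilon\min(s,1-s)D\qquad\forall s\in[0,1].\tag{4.4}$$

Suppose first that $\sqrt\varepsilon D\le L$. Since $(1-t)a+tb=(1-t)(w_0-p_0)+t(w_1-p_1)$, the choice $s=t$ gives
$$d\le(1-t)d_0+td_1+\sigma+2\sqrt\varepsilon\,t(1-t)L.$$

Suppose now that $L<\sqrt\varepsilon D$. Apply the minimax theorem to the function $(f,s)\mapsto f((1-s)a+sb)+\varepsilon sD$ on $\overline B_{X^*}\times[0,1]$, the ball carrying its weak\* topology. By (4.4) we obtain $f\in\overline B_{X^*}$, and symmetrically $g\in\overline B_{X^*}$, such that
$$f(a)\ge d,\quad f(b)\ge d-\varepsilon D,\qquad g(b)\ge d,\quad g(a)\ge d-\varepsilon D.$$
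Both $\|a\|$ and $\|b\|$ are at most $R:=d+3L$, and $d-\varepsilon D\ge R-4\sqrt\varepsilon D$. So the distinct vectors $a/R$ and $b/R$ satisfy (4.1) with $\eta=4\sqrt\varepsilon$, whence $\|f-g\|\le\kappa_X(4\sqrt\varepsilon)$. On the other hand,
$$d_0+\sigma\ge f(a-th)\ge d-tf(h),\qquad d_1+\sigma\ge g(b+(1-t)h)\ge d+(1-t)g(h).$$
Adding these with weights $1-t$ and $t$, we get
$$d\le(1-t)d_0+td_1+\sigma+\kappa_X(4\sqrt\varepsilon)\,t(1-t)L.$$
Letting $\sigma\to0$ proves (4.3). □

For (b) we bend flat strips slightly, then attach small copies of them to a segment. Given $e\neq0$, an *$\varepsilon$-strip along $e$* is a set
$$P=(I+\psi)([0,v]+\mathbb Re),$$
where $v\in X$ and $\psi:X\to X$ is $\varepsilon$-Lipschitz, vanishes outside a bounded set, and has a $C^1$ restriction to $\operatorname{span}\{e,v\}$. As $\psi$ is bounded, $P$ meets every closed ball in a compact set.

For an equivalent norm $N$, we write $d_P^N$ and $\gamma_N$ for the distance and the defect computed with $N$. For $h\ne0$ we put
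$$\Delta_N(P,w,h):=\frac{2d^N_P(w)-d^N_P(w+h)-d^N_P(w-h)}{N(h)}.$$
The index is omitted for the given norm.

**Lemma 4.6.** *Let $\theta\in(0,1/4]$ and $e\in S_X$. Let $f,g\in\overline B_{X^*}$ and distinct $a,b\in\overline B_X$ satisfy (4.1) with $\eta=\theta$, and suppose $|f(e)|,|g(e)|\le\theta$. Then there are a $9\sqrt\theta$-strip $P$ along $e$, a point $w$ and a vector $h\neq0$ such that*
$$\Delta(P,w,h)>\|f-g\|-9\sqrt\theta.$$

*Proof.* Let $D:=\|a-b\|\le2$ and $\tau:=\sqrt\theta D\le1$. Choose $k\in S_X$ with $(f-g)(k)>\|f-g\|-\sqrt\theta$. Writing $r_+:=\max(r,0)$, define
$$\beta_y(x):=(1-2\|x-y\|/D)_+,\qquad\chi(x):=\big(4-\big|\,\|x-a\|-4\,\big|\big)_+,$$
$$\psi(x):=\tau\beta_a(x)\,(k-f(k)a)-\tau\beta_b(x)\,(k-g(k)b)+2\theta\chi(x)\,a.$$
The map $\psi$ has bounded support and Lipschitz constant at most $8\sqrt\theta+2\theta\le9\sqrt\theta$. Note that $\beta_a\beta_b=0$. Put $\Phi:=I+\psi$, $A:=[a,b]+\mathbb Re$ and $Q:=\Phi(A)$.

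We claim that $d_Q(0)\ge1-3\theta D$. Let $x=y+se\in A$ with $y\in[a,b]$.

If $\|x-a\|>4$, then $\beta_a(x)=\beta_b(x)=0$ and $\|\Phi(x)\|\ge4-1-8\theta\ge1$.

If $\|x-a\|\le4$, then $\chi(x)=\|x-a\|$ and $|s|\le\chi(x)+D$. Since $f(a)\ge1/2$,
$$f(x+2\theta\chi(x)a)\ge1-\theta D-\theta|s|+\theta\chi(x)\ge1-2\theta D,$$
and the same holds for $g$. Moreover $|f(k-f(k)a)|\le\theta D$ and $|g(k-g(k)b)|\le\theta D$. Hence $f(\Phi(x))\ge1-3\theta D$ when $\beta_b(x)=0$, and $g(\Phi(x))\ge1-3\theta D$ when $\beta_a(x)=0$. The claim follows.

Next,
$$\Phi(a)-\tau k=(1-\tau f(k))a,\qquad\Phi(b)+\tau k=(1+\tau g(k))b+2\theta Da.$$
Therefore $d_Q(\tau k)+d_Q(-\tau k)\le2-\tau(f-g)(k)+2\theta D$, and
$$\Delta(Q,0,\tau k)\ge(f-g)(k)-8\theta D/\tau>\|f-g\|-9\sqrt\theta.$$

Finally, convolve $\psi$ along $F:=\operatorname{span}\{e,b-a\}$ with a smooth probability density on $F$ of small support. The new map obeys the same Lipschitz bound, has bounded support and is smooth on $a+F$. It is uniformly as close to $\psi$ as we wish, so the last strict inequality persists. Translating by $-a$ gives the required strip, with $w=-a$ and $h=\tau k$. □

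**Lemma 4.7.** *Let $e\in S_X$. For $n\ge1$, let $P_n$ be an $\varepsilon_n$-strip along $e$, where $\varepsilon_n\le1/4$ and $\varepsilon_n\to0$, and let $w_n\in X$, $h_n\in X\setminus\{0\}$. Then there is a compact set $E$ containing $0$, intrinsically approximately convex at each of its points, such that for every equivalent norm $N$*
$$\gamma_N(E,0)\ge\limsup_n\Delta_N(P_n,w_n,h_n).$$

*Proof. Construction.* Choose $\pi\in S_{X^*}$ with $\pi(e)=1$. Write $P_n=(I+\psi_n)(A_n)$ with $A_n=[0,v_n]+\mathbb Re$. Replacing $v_n$ by $v_n-\pi(v_n)e$, we may assume $\pi(v_n)=0$. Put
$$t_n:=2^{-n},\qquad U_n:=B(t_ne,t_n/8),\qquad Y_n:=\{w_n,\,w_n+h_n,\,w_n-h_n\}.$$
The balls $U_n$ are pairwise disjoint. Take $r_n>0$ so small that $r_n\|v_n\|\le t_n^2$, that the map
$$\Psi_n(x):=r_n\psi_n((x-t_ne)/r_n)$$
vanishes outside $B(t_ne,t_n/16)$, and that
$$r_n\big(\|y\|+n^2d_{P_n}(y)\big)<t_n/8\qquad\forall y\in Y_n.\tag{4.5}$$

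Let $\omega:\mathbb R\to[0,1]$ be of class $C^1$, equal to $1$ on $[-1/8,1/8]$, with support in $(-1/4,1/4)$. Define
$$V(s):=\sum_n r_n\,\omega(s/t_n-1)\,v_n,\qquad C:=\{se+rV(s):s,r\in[0,1]\}.$$
The terms of $V$ have disjoint supports, and $V$ is of class $C^1$ on $\mathbb R$ with $V(0)=V'(0)=0$. Since $\omega\ge0$, we have $V'(s)=0$ whenever $V(s)=0$.

At most one $\Psi_n$ is nonzero at any given point, so $\sum_{n\ge m}\Psi_n$ has Lipschitz constant at most $2\sup_{n\ge m}\varepsilon_n\le1/2$. By the contraction principle, $\Phi:=I+\sum_n\Psi_n$ is a homeomorphism of $X$, and $\|\Phi(y)-\Phi(x)\|\ge\|y-x\|/2$. The set $E:=\Phi(C)$ is compact and contains $0$.

*Intrinsic approximate convexity.* Fix $\bar x=\bar se+\bar rV(\bar s)\in C$, and let $x=se+rV(s)$ and $y=s'e+r'V(s')$ tend to $\bar x$ in $C$. Applying $\pi$, we see that $s,s'\to\bar s$ and $|s'-s|\le\|y-x\|$. For $t\in[0,1]$, put
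$$\hat s:=s+t(s'-s),\qquad\hat r:=r+t(r'-r),\qquad z:=\hat se+\hat rV(\hat s)\in C.$$
Then, uniformly in $t$,
$$\begin{aligned}x+t(y-x)-z&=(1-t)r\,(V(s)-V(\hat s))+tr'(V(s')-V(\hat s))\\&=t(1-t)(s'-s)\big((r'-r)V'(\bar s)+o(1)\big).\end{aligned}$$
If $V'(\bar s)\ne0$, then $V(\bar s)\ne0$, which forces $r'-r\to0$. So, given $\varepsilon\in(0,1)$, for $x,y$ close enough to $\bar x$ we have
$$\|z-x-t(y-x)\|\le\varepsilon t\|y-x\|,\qquad\|z-x\|\le2t\|y-x\|.\tag{4.6}$$

There are a subspace $F$ containing a neighborhood of $\bar x$ in $C$ and a bounded linear map $T:F\to X$ such that the Lipschitz constant of $\Phi-T$ on $C\cap B(\bar x,\rho)$ tends to $0$ with $\rho$. Indeed, if $\bar x\in U_n$, take $F=\operatorname{span}\{e,v_n\}$ and let $T$ be the derivative of $\Phi|_F$ at $\bar x$. Otherwise take $F=X$ and $T=I$: then $\Phi=I$ near $\bar x$ if $\bar x\neq0$, while for $\bar x=0$ we use $\varepsilon_n\to0$.

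For $x,y$ close enough to $\bar x$, (4.6) now gives
$$\|\Phi(z)-\Phi(x)-t(\Phi(y)-\Phi(x))\|\le(\|T\|+3)\varepsilon t\|y-x\|\le2(\|T\|+3)\varepsilon t\|\Phi(y)-\Phi(x)\|.$$
Hence $E$ is intrinsically approximately convex at $\Phi(\bar x)$.

*The defect at $0$.* By construction, $C\cap U_n=(t_ne+r_nA_n)\cap U_n$. The bijection $I+\Psi_n$ is the identity outside $U_n$, so it maps $U_n$ onto itself, and it agrees with $\Phi$ on $U_n$. Thus
$$E\cap U_n=(t_ne+r_nP_n)\cap U_n.$$
Let $n$ be so large that $n^{-1}\|\cdot\|\le N\le n\|\cdot\|$, and let $y\in Y_n$. By (4.5), the point $t_ne+r_ny$ is strictly closer, for $N$, to $t_ne+r_nP_n$ than to $X\setminus U_n$. Therefore $d_E^N(t_ne+r_ny)=r_nd_{P_n}^N(y)$, and
$$\Delta_N(E,\,t_ne+r_nw_n,\,r_nh_n)=\Delta_N(P_n,w_n,h_n).$$
The three points involved lie in $U_n$, so they tend to $0$. By (1.1) with $t=1/2$, the upper limit of the left side is at most $\gamma_N(E,0)$. □

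*Proof of assertion (b) of Theorem 4.5.* If $\kappa(X)=0$, take $E=\{0\}$. Otherwise $X$ contains a subspace $F$ of dimension three, by Example 4.3(ii).

Choose $f_n,g_n$ and $a_n\neq b_n$ satisfying (4.1) with $\eta=1/n$ and $\|f_n-g_n\|>\kappa(X)-1/n$. Along a subsequence, the restrictions of $f_n$ and $g_n$ to $F$ converge. Some unit vector $e\in F$ is annihilated by both limits. Along this subsequence,
$$\theta_n:=\max\{1/n,\ |f_n(e)|,\ |g_n(e)|\}\to0.$$
After discarding finitely many terms, Lemmas 4.6 and 4.7 give a compact set $E$, intrinsically approximately convex at each of its points, with $\gamma(E,0)\ge\kappa(X)$. Equality follows from (a), and subsmoothness from Corollary 3.2. □

By [15, Thm 3.6], $E$ is approximately convex at $\bar x$ exactly when assertion (d) of Theorem 3.1 holds for $\partial^\uparrow$ with $x,y$ ranging over the whole ball $B(\bar x,\delta)$. We can therefore say when the two lists of characterizations in [15] merge.

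**Corollary 4.8.** *For a Banach space $X$, the following assertions are equivalent. They hold if $X$ is uniformly smooth or if $\dim X\le2$.*

(a) *$\kappa(X)=0$.*

(b) *Every closed set which is intrinsically approximately convex at a point is approximately convex at that point.*

(c) *Every compact set which is subsmooth at all its points is approximately convex at all its points.*

(d) *For every closed set $E$ and every $\bar x\in E$, assertion (d) of Theorem 3.1 for $\partial^\uparrow$ implies the same assertion without the restriction $x,y\in E$.*

*Proof.* Combine Theorems 3.1 and 4.5, Corollary 3.2, Example 4.3 and the result just quoted. □

**Remark 4.9.** In [15, Example 4.4], the hypograph of $r\mapsto|r|^p$, $1<p<2$, in the Euclidean plane is stated to be intrinsically approximately convex but not approximately convex at the origin. Corollary 4.8 shows that the second statement is incorrect. The distance function does fail to be approximately convex at the points $(0,s)$, $s>0$, which have more than one nearest point. This is compatible with approximate convexity *at* the origin.

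## 5. Approximately convex sets and renormings

Intrinsic approximate convexity and subsmoothness are unaffected by a change of equivalent norm. One may thus hope to obtain approximate convexity from a norm adapted to the set, as is done in [15, Cor. 5.5] under the cone property.

We use two classical facts. First, a superreflexive space has an equivalent uniformly smooth norm ([7]; see [17]). Second, a space $Z$ which is not superreflexive is not $J$-convex ([9], [18]; see [17], [20]). This means that for all $n\ge2$ and $\theta>0$ there are $z_1,\dots,z_n\in\overline B_Z$ with
$$\|z_1+\dots+z_k-z_{k+1}-\dots-z_n\|>n-\theta\qquad(k=1,\dots,n).\tag{5.1}$$

**Theorem 5.1.** *For a Banach space $X$, the following assertions are equivalent.*

(a) *$X$ is superreflexive.*

(b) *There is an equivalent norm for which every closed set that is intrinsically approximately convex at a point is approximately convex at that point.*

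(c) *For every compact set $E$ which is subsmooth at all its points and every $\bar x\in E$, there is an equivalent norm for which $E$ is approximately convex at $\bar x$.*

*Moreover, if $X$ is not superreflexive, it contains a compact set $E\ni0$, intrinsically approximately convex and subsmooth at all its points, such that $\gamma_N(E,0)=2$ for every equivalent norm $N$.*

*Proof.* (a)⇒(b) follows from Corollary 4.8, and (b)⇒(c) from Corollary 3.2. It remains to prove the last assertion, which gives (c)⇒(a).

Suppose that $X$ is not superreflexive and fix $e\in S_X$. The space $Z:=X/\mathbb Re$ is not superreflexive either, since $X$ is isomorphic to $Z\times\mathbb R$. For $j\ge4$, let $\mathcal N_j$ be the set of norms $N$ on $X$ with $j^{-1}\|\cdot\|\le N\le j\|\cdot\|$. By Tychonoff's theorem, $\mathcal N_j$ is compact for pointwise convergence.

Let $N\in\mathcal N_j$ and $\theta\in(0,1/4]$. Apply (5.1) with $n=3$ to the quotient norm of $N$ on $Z$. As the inequalities are strict, we may take the $z_i$ in the open unit ball and lift them to vectors $x_i\in X$ with $N(x_i)\le1$. Norming the three sums, we obtain $f_1,f_2,f_3\in e^\perp$ in the dual unit ball of $N$ such that
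$$f_k(x_i)>1-\theta\quad(i\le k),\qquad f_k(x_i)<-1+\theta\quad(i>k).$$
Put $a:=x_1$, $b:=x_2$, $f:=f_3$ and $g:=f_2$. Then $N(a-b)\ge f_1(a-b)>1$, so (4.1) holds in $(X,N)$ with $\eta=\theta$. Also $(f-g)(x_3)>2-2\theta$.

Lemma 4.6, applied in $(X,N)$ with the unit vector $e/N(e)$, gives a strip $P$ along $e$ and $w,h$ such that
$$\Delta_N(P,w,h)>2-2\theta-9\sqrt\theta.$$
For the original norm, $P$ is a $9j^2\sqrt\theta$-strip. Taking $\theta$ small, we conclude that for each $N\in\mathcal N_j$ there is a triple $(P,w,h)$ in which $P$ is a $(1/j)$-strip along $e$ for the original norm and
$$\Delta_N(P,w,h)>2-1/j.\tag{5.2}$$

For a fixed triple, the left side of (5.2) is continuous in $N\in\mathcal N_j$. Indeed, $d_P^N(y)$ is the minimum of $N(y-\cdot)$ over a compact subset of $P$ which can be chosen independently of $N\in\mathcal N_j$. Since the norms in $\mathcal N_j$ are equi-Lipschitz, their pointwise convergence is uniform on compact sets.

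By compactness, there is a finite family of such triples such that each $N\in\mathcal N_j$ satisfies (5.2) for one of them. List these finite families, for $j=4,5,\dots$, in a single sequence $(P_n,w_n,h_n)$. It satisfies the assumptions of Lemma 4.7. Every equivalent norm $N$ belongs to $\mathcal N_j$ for all large $j$, so that
$$\limsup_n\Delta_N(P_n,w_n,h_n)\ge2.$$
The set $E$ given by Lemma 4.7 thus satisfies $\gamma_N(E,0)=2$ for every $N$. It is subsmooth at all its points by Corollary 3.2. □

We end with the dependence on the norm.

**Corollary 5.2.** *Approximate convexity of closed subsets of $X$ at their points is independent of the choice of an equivalent norm if and only if $\dim X\le2$.*

*Proof.* If $\dim X\le2$, Corollary 4.8 shows that for every norm the property coincides with intrinsic approximate convexity.

If $\dim X\ge3$, write $X=\mathbb R^3\oplus W$ with $W$ closed. For $p\in\{2,\infty\}$, consider the equivalent norm $N_p(x,w):=\|x\|_p+\|w\|$. Let $E\subset\mathbb R^3$ be the set given by Theorem 4.5(b) for $\ell_\infty^3$. Then
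$$d_E^{N_p}(x,w)=d_E^{\|\cdot\|_p}(x)+\|w\|.$$
For $p=2$, this function is approximately convex at $0$ by Corollary 4.8. For $p=\infty$ it is not, since $\kappa(\ell_\infty^3)=2$. □
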